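\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\kernel}{\textsc{max-kernel-po}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\load}{load}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Maximum Stable Matching with Matroids beyond Interval Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fleiner's matroid kernel problem extends stable marriage to two matroids with preferences. Csáji, Király and Yokoi gave a $1.5$-approximation for the maximum kernel when both preferences are interval orders. They asked, in effect, whether this is where nontrivial approximation ends. We show that it is not. Say that a partial order has \emph{upper width} at most $k$ if its strict up-sets can be covered by $k$ chains under inclusion. Interval orders are the case $k=1$. Orders of width $k$ and disjoint unions of $k$ interval orders are further examples. For arbitrary matroids, when one preference is an interval order and the other has upper width at most $k$, we give a polynomial-time algorithm with approximation ratio
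\[
2-\frac{2}{2k^2+k+1}\qquad\left(=\tfrac32,\ \tfrac{20}{11},\ \tfrac{21}{11},\dots\right).
\]
For every fixed $k$, this ratio is optimal in the independence oracle model: any smaller constant requires exponentially many queries. In the same model we also show that the hypothesis is necessary, among nontrivial classes of orders closed under deleting and duplicating elements. A constant ratio below $2$ is achievable exactly when one side has interval orders and the other has bounded upper width.
\end{abstract}

\section{Introduction}

The stable matchings of Gale and Shapley \cite{GS} all have the same size when preferences are strict. Once agents may be unable to compare two options, the sizes can differ by a factor of two, and finding the largest is NP-hard \cite{IMMM}. The approximability of the problem then depends on what kind of incomparability is allowed.

Csáji, Király and Yokoi \cite{CKY} studied this question for matroid kernels, a generalization of stable matchings due to Fleiner \cite{F01,F03}. Their main theorem is a $1.5$-approximation when the preferences on both sides are interval orders. They also proved that, for arbitrary partial orders, the trivial ratio $2$ is optimal under the Unique Games Conjecture (UGC). They suggested that interval orders may mark the limit of nontrivial approximation.

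Many natural preferences are not interval orders. A hospital that ranks surgeons among themselves and radiologists among themselves, but does not compare the two groups, already falls outside the class. In this paper we allow such preferences on one side of the market. We introduce a parameter $k$ that equals $1$ for interval orders, and we determine the optimal approximation ratio in the oracle model for every $k$. The ratio is always below $2$, and the case $k=1$ is the theorem of \cite{CKY}.

\subsection{Basic definitions}

\subsubsection*{Matroid kernels.}
All sets are finite, partial orders are strict, and $[k]=\{1,\dots,k\}$. A \emph{partially ordered matroid} $M=(S,\cI,\succ)$ consists of a matroid $(S,\cI)$ and a partial order $\succ$ on $S$. An independent set $A$ \emph{dominates} an element $e$ in $M$ if
\[
e\in\spn\{f\in A: e\not\succ f\}.
\]
Every element of $A$ is dominated by $A$. An element $e\notin A$ is \emph{not} dominated precisely when $A+e\in\cI$, or $A-f+e\in\cI$ for some $f\in A$ with $e\succ f$.

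Let $M_i=(S,\cI_i,\succ_i)$, $i=1,2$, be partially ordered matroids, with rank functions $r_i$ and span operators $\spn_i$. An element \emph{blocks} a set $A\in\cI_1\cap\cI_2$ if it is dominated in neither $M_1$ nor $M_2$. If no element blocks $A$, then $A$ is an \emph{$(M_1,M_2)$-kernel}. The problem \kernel\ asks for a kernel of maximum size, and $\opt(I)$ denotes this size for an instance $I$. An $\alpha$-approximation is a kernel of size at least $\opt(I)/\alpha$. The orders are given explicitly, and the matroids are given by independence oracles.

Fleiner \cite{F01,F03} proved that a kernel exists whenever both orders are total. His algorithm finds one in polynomial time with $O(|S|^2)$ queries. Running it on linear extensions of $\succ_1$ and $\succ_2$ gives a kernel for arbitrary partial orders. This is a $2$-approximation, because every kernel is a maximal common independent set.

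\subsubsection*{Upper width.}
The \emph{up-set} of $e$ is $U(e)=\{f\in S:f\succ e\}$. Call $T\subseteq S$ \emph{nested} if the sets $U(e)$, $e\in T$, form a chain under inclusion. The \emph{upper width} of $\succ$ is the least number of nested sets that partition $S$. By Dilworth's theorem \cite{Dil}, it is also the largest number of elements whose up-sets are pairwise incomparable under inclusion. An optimal partition can be computed by bipartite matching. The parameter is an analogue of the Dilworth number of a graph \cite{FH}.

An \emph{interval order} is a partial order with no induced $2+2$, the disjoint union of two two-element chains \cite{Fis}. Two up-sets $U(b)$ and $U(b')$ are incomparable exactly when $b$ and $b'$ are the lower elements of an induced $2+2$. Hence the interval orders are the orders of upper width $1$. They include the weak orders, that is, rankings with ties. The following orders have upper width at most $k$:
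\begin{itemize}
\item orders of width at most $k$, since every chain is nested;
\item disjoint unions of $k$ interval orders;
\item orders in which each option has a score and one of $k$ grades, and $e\succ f$ means that $e$ has at least the grade of $f$ and outscores $f$ by a fixed positive margin.
\end{itemize}

\subsection{Our contribution}

For $k\ge1$, let
\[
\rho_k=\frac{2k(2k+1)}{2k^2+k+1}=2-\frac{2}{2k^2+k+1}.
\]
Our main result, proved in Section~\ref{sec:alg}, is the following.

\begin{theorem}\label{thm:main}
Let $M_1$ and $M_2$ be partially ordered matroids on $S$ such that $\succ_1$ is an interval order and $\succ_2$ has upper width at most $k$. A $\rho_k$-approximation of the maximum $(M_1,M_2)$-kernel can be found deterministically in polynomial time, using $O(k|S|^2)$ independence queries.
\end{theorem}

The bound on the upper width can be imposed agent by agent. Consider a many-to-many market in which each agent has a matroid and a partial order on its incident edges. As in \cite{CKY}, take the direct sum of the matroids on each side, and stack the agents' orders one above another. The kernels of the resulting instance are the stable matchings. Edges of different agents on a side have comparable up-sets, so the upper width of the stacked order is the maximum over the agents. Theorem~\ref{thm:main} therefore applies whenever the agents on one side have interval orders and each agent on the other side has upper width at most $k$.

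The algorithm partitions $S$ into $k$ nested sets. For each part, it runs Fleiner's algorithm on a suitably ordered instance with three copies of each element. It returns the largest of the $k$ results. A single run controls only the elements of its own part. The main step of the analysis is to show that the $k$ runs cannot all be bad simultaneously.

In Section~\ref{sec:lower} we prove that the ratio is exactly right. Our lower bounds need no complexity assumption. They apply to randomized algorithms that succeed with probability at least $1/2$.

\begin{theorem}\label{thm:tight}
For every fixed $k\ge1$ and $\varepsilon>0$, finding a $(\rho_k-\varepsilon)$-approximation in the setting of Theorem~\ref{thm:main} requires $2^{\Omega(|S|)}$ independence queries in the worst case. This holds even if $M_1$ is a partition matroid with unit capacities, $\succ_1$ is a weak order, $M_2$ is a transversal matroid, and $\succ_2$ is a disjoint union of $k$ chains.
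\end{theorem}

We then show that the hypothesis of Theorem~\ref{thm:main} cannot be replaced by a more general one. A \emph{blow-up} of an order $(P,\succ)$ is obtained from a map $\varphi:S\to P$ by putting $e$ above $f$ exactly when $\varphi(e)\succ\varphi(f)$. We call $e$ a \emph{copy} of $\varphi(e)$. In other words, we may delete elements and replace elements by several incomparable duplicates. A class of orders is \emph{closed} if it contains all blow-ups of its members. It is \emph{nontrivial} if some member has a comparable pair. Let $\alpha(\cC_1,\cC_2)$ be the infimum of the ratios achievable with polynomially many queries, for arbitrary matroids with $\succ_1$ in $\cC_1$ and $\succ_2$ in $\cC_2$.

\begin{theorem}\label{thm:class}
Let $\cC_1$ and $\cC_2$ be nontrivial closed classes, and let $\alpha=\alpha(\cC_1,\cC_2)$.
\begin{enumerate}[(a)]
\item If both classes consist of interval orders, then $\alpha=3/2$.
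\item If one class consists of interval orders and the maximum upper width in the other is $k$, where $2\le k<\infty$, then $\max\{\frac53,\frac{2k}{k+1}\}\le\alpha\le\rho_k$.
\item In every other case, $\alpha=2$.
\end{enumerate}
\end{theorem}

The lower bounds concern matroids given by oracles. We do not claim that $\rho_k$ is optimal for explicitly given bipartite graphs.

\subsection{Related work}

For stable marriage with ties, the ratio $1.5$ was first reached by McDermid \cite{McD}. Paluch \cite{Pal} and Z.~Király \cite{Kir} achieved it in linear time. Yokoi \cite{Yok} expressed this approach as a single stable matching computation with three copies of every edge, and extended it to laminar constraints. Csáji, Király and Yokoi \cite{CKY} extended it to arbitrary matroids and interval orders by means of a new basis exchange theorem. They noted that $1.5$ is optimal for interval orders under UGC, by a result of Askalidis et al.\ \cite{AIKMP}. Their UGC-hardness of beating $2$ uses agents on both sides whose orders are unions of two chains.

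Subsequent work \cite{Csa,CKY25} keeps the ratio $1.5$ while adding critical agents, free edges and edge-dependent improvement thresholds. Preferences there are given by numerical valuations. Kamiyama \cite{Kam} studies matroid versions of stronger stability notions, for which the question is existence. We know of no earlier ratio below $2$ for general matroids in which one preference is an arbitrary order of width two.

We take the three-copy construction from \cite{Yok,CKY}. Our Lemma~\ref{lem:run} adapts the counting argument of \cite{CKY}, with a short spanning argument in place of their exchange theorem. The comparison of several runs is new. It uses standard uncrossing of the dual solutions of matroid intersection \cite{Edm}. Oracle lower bounds that hide a structure inside a simple matroid go back to Robinson and Welsh \cite{RW} and Jensen and Korte \cite{JK}; see \cite{BS,DKS} for recent examples. We follow this general method with new constructions.

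\section{Adapted orders and spans in matroids}\label{sec:tools}

This section contains the matroid tools for the algorithm. Let $M=(S,\cI,\succ)$ be a partially ordered matroid. Put $S^*=\{x_e,y_e,z_e:e\in S\}$, and let $\pi:S^*\to S$ send the three copies of $e$ to $e$. In the matroid $M^*$ on $S^*$, a set is independent if $\pi$ maps it injectively onto a member of $\cI$. Thus $a\in\spn^*(X)$ if and only if $\pi(a)\in\spn(\pi(X))$.

Declare one of the letters $x,z$ to be \emph{high} and the other to be \emph{low}, and write $\hat f$ for the high copy of $f$. A total order $>$ on $S^*$ is \emph{adapted} to a set $T\subseteq S$ if it has the following properties.
\begin{enumerate}[(P1)]
\item If $e\succ f$, then $y_e$ is above all three copies of $f$.
\item Every high copy is above every low copy.
\item If $f\in T$ and $y_e>\hat f$, then $e\succ f$.
\end{enumerate}

\begin{lemma}\label{lem:adapted}
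If $T$ is nested, then an order adapted to $T$ exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
The sets $U(f)$, $f\in T$, are upward closed and form a chain. Hence $\succ$ has a linear extension, listed from best to worst, in which each of them is an initial segment. List the copies $y_e$ in this order. For $f\in T$, insert $\hat f$ so that the $y$-copies before it are exactly those of $U(f)$. Append the remaining high copies, and then append all low copies. The resulting order satisfies (P1)--(P3).
\end{proof}

\begin{lemma}\label{lem:span}
Let $>$ be adapted to $T$. Let $A^*\subseteq S^*$, $B\in\cI$ and $F\subseteq B\cap T$, and suppose that
\[
\hat f\in\spn^*\{a\in A^*:a>\hat f\}\qquad\text{for every }f\in F.
\]
Let $Q$ consist of the high copies in $A^*$ and the copies $y_e\in A^*$ for which $B$ does not dominate $e$ in $M$. Then $|Q|\ge|F|$.
\end{lemma}
\begin{proof}
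Let $W=\spn(\pi(Q)\cup(B\setminus F))$. We show that $F\subseteq W$. This implies $B\subseteq W$, and hence $|B|\le|Q|+|B|-|F|$, as required.

Consider the elements of $F$ in decreasing order of their high copies. Fix $f\in F$, and assume that $f'\in W$ for all $f'\in F$ with $\hat f'>\hat f$. It suffices to show that $\pi(a)\in W$ for every $a\in A^*$ with $a>\hat f$. This is clear if $a\in Q$. Otherwise, (P2) gives $a=y_e$ for an element $e$ dominated by $B$, so
\[
e\in\spn\{b\in B:e\not\succ b\}.
\]
By (P3), we have $e\succ f'$ for every $f'\in F$ with $\hat f'\le\hat f$. So each $b\in B$ with $e\not\succ b$ either lies in $B\setminus F$, or lies in $F$ and satisfies $\hat b>\hat f$. All these elements belong to $W$, and therefore $e\in W$.
\end{proof}

The last tool is the standard uncrossing inequality for two matroids on $S$.

\begin{lemma}\label{lem:uncross}
Let $B\in\cI_1\cap\cI_2$, and suppose that $Y_j\cup X_j=S$ for each $j\in[k]$. Then
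\[
r_1\Big(\bigcup_jY_j\Big)+r_2\Big(\bigcap_jX_j\Big)-|B|\ \le\ \sum_j\big(r_1(Y_j)+r_2(X_j)-|B|\big).
\]
\end{lemma}
\begin{proof}
Call $(Y,X)$ a cover if $Y\cup X=S$, and put $\phi(Y,X)=r_1(Y)+r_2(X)-|B|$. Since $B$ is independent in both matroids, $\phi\ge0$ on covers. If $(Y,X)$ and $(Y',X')$ are covers, then so are $(Y\cup Y',X\cap X')$ and $(Y\cap Y',X\cup X')$. Submodularity, together with nonnegativity on the last cover, gives
\[
\phi(Y\cup Y',X\cap X')\le\phi(Y,X)+\phi(Y',X').
\]
The lemma follows by induction on $k$.
\end{proof}

\section{Matroid kernel algorithm with bounded upper width}\label{sec:alg}

We now prove Theorem~\ref{thm:main}. Throughout the section, $\succ_1$ is an interval order and $\succ_2$ has upper width at most $k$. We may assume that $k\le|S|$.

\subsection{Description of the algorithm}

Let $M_1^*$ and $M_2^*$ be the matroids on $S^*$ obtained from $M_1$ and $M_2$ as in Section~\ref{sec:tools}. The high letter is $x$ for $M_1$ and $z$ for $M_2$.
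\begin{enumerate}
\item Partition $S$ into sets $S_1,\dots,S_k$ that are nested with respect to $\succ_2$. Empty parts are allowed.
\item From $\succ_1$, construct a total order $>_1$ on $S^*$ adapted to the whole of $S$. From $\succ_2$, construct a total order $>_2^j$ adapted to $S_j$, for each $j\in[k]$.
\item For each $j\in[k]$, use Fleiner's algorithm to find a kernel $A_j^*$ of $(M_1^*,>_1)$ and $(M_2^*,>_2^j)$. Put $A_j=\pi(A_j^*)$.
\item Return a largest set among $A_1,\dots,A_k$.
\end{enumerate}
Step 2 is possible by Lemma~\ref{lem:adapted}, because $S$ is nested with respect to the interval order $\succ_1$. It will be important that all runs use the same order $>_1$. The algorithm takes polynomial time and makes $O(k|S|^2)$ queries.

\begin{lemma}\label{lem:stable}
Each $A_j$ is an $(M_1,M_2)$-kernel, and $|A_j|=|A_j^*|$.
\end{lemma}
\begin{proof}
Common independence and the equality of sizes follow from the definition of $M_i^*$. Let $e\in S\setminus A_j$. For some $i$, the copy $y_e$ is spanned in $M_i^*$ by the elements of $A_j^*$ above it. By (P1), each such element $a$ satisfies $e\not\succ_i\pi(a)$. Hence $A_j$ dominates $e$ in $M_i$.
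\end{proof}

\subsection{Proof of $\rho_k$-approximation}

Fix a maximum kernel $B$, and define
\[
Y_j=\spn_1(A_j),\qquad X_j=\spn_2(A_j),\qquad Y=\bigcup_jY_j,\qquad X=\bigcap_jX_j.
\]
Since $A_j$ is a kernel, $Y_j\cup X_j=S$. The first lemma describes what one run achieves on its own part.

\begin{lemma}\label{lem:run}
For each $j\in[k]$, we have $|(B\cap S_j)\setminus Y_j|\le2|A_j|-|B|$.
\end{lemma}
\begin{proof}
Let $F_1=B\setminus X_j$ and $F_2=(B\cap S_j)\setminus Y_j$. Since $B$ is independent in $M_2$, we have $|F_1|\ge|B|-|A_j|$.

For $f\in F_1$, the copy $x_f$ is not spanned by $A_j^*$ in $M_2^*$. It therefore lies outside $A_j^*$ and is dominated in $(M_1^*,>_1)$. Apply Lemma~\ref{lem:span} to $M_1$ and $F_1$. We obtain a set $Q_1\subseteq A_j^*$ of size at least $|F_1|$, consisting of $x$-copies and of copies $y_e$ such that $B$ does not dominate $e$ in $M_1$.

In the same way, $z_f$ lies outside $A_j^*$ and is dominated in $(M_2^*,>_2^j)$ for every $f\in F_2$. As $F_2\subseteq S_j$, Lemma~\ref{lem:span} applies to $M_2$ and $F_2$. We obtain a set $Q_2\subseteq A_j^*$ of size at least $|F_2|$, consisting of $z$-copies and of copies $y_e$ such that $B$ does not dominate $e$ in $M_2$.

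No element blocks $B$, so $Q_1$ and $Q_2$ are disjoint. Thus $|B|-|A_j|+|F_2|\le|A_j|$.
\end{proof}

Lemma~\ref{lem:run} says nothing about the elements of $B$ outside $S_j$. The next lemma links the different runs.

\begin{lemma}\label{lem:join}
We have $r_1(Y)\le k\,r_2(X)$.
\end{lemma}
\begin{proof}
Let $J$ be the greedy base of $A_1^*\cup\dots\cup A_k^*$ in $(M_1^*,>_1)$. That is, $J$ consists of the elements of this union that are not spanned by the elements of the union above them. Then $|J|=r_1(A_1\cup\dots\cup A_k)=r_1(Y)$.

Let $a\in J$ and $j\in[k]$. If $a\in A_j^*$, then $\pi(a)\in X_j$. If $a\notin A_j^*$, then the definition of $J$ shows that $A_j^*$ does not dominate $a$ in $(M_1^*,>_1)$. So $A_j^*$ dominates $a$ in $(M_2^*,>_2^j)$, and again $\pi(a)\in X_j$. Hence $\pi(J)\subseteq X$.

Each set $J\cap A_j^*$ is independent in $M_2^*$ and projects into $X$, so it has at most $r_2(X)$ elements. These $k$ sets cover $J$.
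\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma=\sum_j(2|A_j|-|B|)$. An element of $B\setminus Y$ lies in $(B\cap S_j)\setminus Y_j$ for some $j$. Hence Lemma~\ref{lem:run} gives $|B\setminus Y|\le\sigma$, and so
\begin{equation}\label{eq:low}
r_1(Y)\ge|B\cap Y|\ge|B|-\sigma.
\end{equation}
Since $r_1(Y_j)=r_2(X_j)=|A_j|$, Lemma~\ref{lem:uncross} gives
\begin{equation}\label{eq:up}
r_1(Y)+r_2(X)\le|B|+\sigma.
\end{equation}
Using \eqref{eq:low}, Lemma~\ref{lem:join} and \eqref{eq:up} in turn, we get
\[
(k+1)(|B|-\sigma)\le(k+1)\,r_1(Y)\le k\big(r_1(Y)+r_2(X)\big)\le k(|B|+\sigma).
\]
Thus $|B|\le(2k+1)\sigma$. The output $A$ is a kernel by Lemma~\ref{lem:stable}, and it satisfies $\sigma\le k(2|A|-|B|)$. Therefore $(2k^2+k+1)|B|\le2k(2k+1)|A|$.
\end{proof}

\section{Inapproximability in the oracle model}\label{sec:lower}

Each lower bound starts from an instance whose kernels are all small. We then add dependencies that create a large kernel but are unlikely to affect any query. Section~\ref{sec:plant} sets up this scheme. Sections~\ref{sec:tight} and~\ref{sec:class} prove Theorems~\ref{thm:tight} and~\ref{thm:class}.

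\subsection{Planted instances}\label{sec:plant}

Let $I^\circ=(M_1^\circ,M_2^\circ)$ be an instance on $S$, with some specified disjoint $K$-element subsets called \emph{bundles}. A \emph{selection} $\omega$ chooses one element from each bundle, and the chosen elements are called \emph{planted}. Suppose that for each $\omega$ we have an instance $I^\omega=(M_1^\omega,M_2^\omega)$ with the same orders as $I^\circ$. Suppose also that the following hold for some integer $d$ and for $i=1,2$.
\begin{enumerate}[(H1)]
\item Every independent set of $M_i^\omega$ is independent in $M_i^\circ$.
\item Every independent set of $M_i^\circ$ with at most $d$ planted elements is independent in $M_i^\omega$.
\end{enumerate}

\begin{lemma}\label{lem:hide}
Let $M_1^\circ$ and $M_2^\circ$ have rank at most $R$, and consider a randomized algorithm making at most $N$ queries. For some $\omega$, the probability that it returns a kernel of $I^\omega$ larger than $\opt(I^\circ)$ is at most $\big(N+2(|S|+1)^2\big)2^RK^{-d}$.
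\end{lemma}
\begin{proof}
Fix the random bits, and let $A$ be the output on $I^\circ$. List the queries made in this run. Add to the list the sets $A$, $A+e$ and $A-f+e$, for $e\notin A$ and $f\in A$, as queries to both matroids. The list has at most $N+2(|S|+1)^2$ entries.

Now choose $\omega$ uniformly at random. By (H1) and (H2), an entry can have different answers in $I^\circ$ and $I^\omega$ only if it has size at most $R$ and contains more than $d$ planted elements. A fixed set of $d$ elements is entirely planted with probability at most $K^{-d}$. So each entry has different answers with probability at most $2^RK^{-d}$.

If all answers agree, then the output on $I^\omega$ is also $A$. Moreover, $A$ is a kernel of $I^\omega$ if and only if it is a kernel of $I^\circ$, so the algorithm does not return a kernel larger than $\opt(I^\circ)$. The lemma follows by a union bound and by averaging over the random bits.
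\end{proof}

We use the same parameters in all constructions. Fix $k$ and an integer $D\ge2$. Let $d$ be a large even integer, and put $q=Dd$. The ranks will be at most $\lambda q$, where the positive integer $\lambda$ depends only on $k$. Put $K=2^{2\lambda D}$, so that $2^{\lambda q}K^{-d}\le2^{-q}$. The ground set will have size $\Theta(q)$. By Lemma~\ref{lem:hide}, finding a kernel of $I^\omega$ larger than $\opt(I^\circ)$ then takes $2^{\Omega(|S|)}$ queries. To rule out all constant ratios below a number $\beta$, it is thus enough to bound $\min_\omega\opt(I^\omega)/\opt(I^\circ)$ from below by a quantity that tends to $\beta$ as first $d\to\infty$ and then $D\to\infty$.

In each construction, the elements of a bundle are parallel and mutually incomparable in one of the two matroids. Consequently, a common independent set containing all planted elements dominates every element of every bundle. When only the second matroid depends on $\omega$, we write $M_1$ for the first.

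\subsection{Tightness of the ratio $\rho_k$}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Define integers $p$ and $u$ by
\[
2p=(2k-1)q-d,\qquad u=\max\{0,(2k-2)q-d\}.
\]
For each $i\in[k]$, the ground set contains:
\begin{itemize}
\item elements $c_{i,1},\dots,c_{i,2p}$;
\item bundles $Z_{i,s}$ and $T_{i,s}$ for $s\in[q]$, and bundles $F_{i,t}$ for $t\in[p]$, whose unions are denoted by $Z_i$, $T_i$ and $F_i$, respectively;
\item for each $t\in[p]$, an element $h_{i,t}$ and elements $g^\ell_{i,t}$ for $\ell\in[k]\setminus\{i\}$.
\end{itemize}

The matroid $M_1$ allows one element from each of the classes
\[
Z_{i,s},\qquad T_{i,s},\qquad \{c_{i,2t-1},h_{i,t}\}\cup\{g^\ell_{i,t}:\ell\ne i\},\qquad \{c_{i,2t}\}\cup F_{i,t}.
\]
The union of the last two classes is the \emph{gadget} $(i,t)$. The weak order $\succ_1$ has three levels: the $c$-elements, then the $g$-elements, then everything else.

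The order $\succ_2$ is the disjoint union of chains $L_1,\dots,L_k$. From top to bottom, $L_i$ consists of
\[
\text{the elements }g^i_{\cdot,\cdot}\,;\quad c_{i,1},\dots,c_{i,u}\,;\quad Z_i\,;\quad c_{i,u+1},\dots,c_{i,2p}\,;\quad T_i\cup F_i\cup\{h_{i,t}:t\in[p]\}.
\]
The $c$-elements appear in the displayed order. Within each of the other groups, the order is arbitrary.

The second matroid is transversal: a set is independent if it can be matched into a set of \emph{slots}. There is one slot for each bundle and one for each $h$-element. The $2kq$ slots of the bundles $Z_{i,s}$ and $T_{i,s}$ are called \emph{common}. In $M_2^\circ$, each $h$-element is adjacent only to its own slot, and every other element is adjacent to all common slots. In addition, the elements of
\[
\Gamma_{i,t}=F_{i,t}\cup\{g^\ell_{i,t}:\ell\ne i\}
\]
are adjacent to the slot of $F_{i,t}$. We obtain $M_2^\omega$ by deleting edges as follows.
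\begin{itemize}
\item A planted element keeps only its edge to the slot of its own bundle.
\item The elements $g^i_{\cdot,\cdot}$, and the elements $c_{i,s}$ with $s\le u$, lose the slots of $Z_i$ and $T_i$.
\item The elements $c_{i,s}$ with $s>u$ lose the slots of $T_i$.
\end{itemize}
Let $B$ consist of the planted elements and the $h$-elements.

\begin{claim}\label{cl:large}
The set $B$ is a kernel of $I^\omega$, and $|B|=k(2k+1)q-kd$.
\end{claim}
\begin{proof}
The set $B$ has one element in each class of $M_1$, and its elements have distinct slots. Its size is $2kq+2kp$, which is the stated value. All bundle elements are dominated in $M_1$.

Let $e$ be a $c$-element or a $g$-element. In $M_2^\omega$, it is spanned by the planted elements of the slots adjacent to it. These elements lie in chains other than that of $e$, with one exception: for $e=c_{i,s}$ with $s>u$, some lie in $Z_i$, which is above $e$. Hence $B$ dominates $e$ in $M_2^\omega$.
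\end{proof}

\begin{claim}\label{cl:hidden}
Conditions (H1) and (H2) hold.
\end{claim}
\begin{proof}
Condition (H1) holds because we only delete edges. For (H2), let $C$ be independent in $M_2^\circ$ and contain at most $d$ planted elements. Subsets of $C$ have the same two properties. So, by Hall's theorem, it suffices to show that $C$ has at least $|C|$ neighbours in the graph of $M_2^\omega$.

Only edges to common slots were deleted. We are therefore done if $C$ is still adjacent to all common slots. Otherwise, $C$ misses a slot of $Z_i$ or $T_i$ for some $i$. Then $C$ consists of planted elements, $h$-elements, elements $g^i_{\cdot,\cdot}$ and elements $c_{i,s}$. The $h$-elements and the elements $g^i_{\cdot,\cdot}$ can be matched to distinct non-common slots. There are three cases.
\begin{itemize}
\item Suppose that $C$ contains some $c_{i,s}$ with $s>u$. Then it is adjacent to at least $(2k-1)q=2p+d$ common slots. This is at least the number of its planted elements and $c$-elements.
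\item Suppose that $C$ contains no such element, but contains some $c$-element or $g$-element. Then $k\ge2$, and $C$ is adjacent to at least $(2k-2)q=u+d$ common slots. This again suffices.
\item In the remaining case $C\subseteq B$, so $C$ is independent.\qedhere
\end{itemize}
\end{proof}

\begin{claim}\label{cl:small}
Every kernel $A$ of $I^\circ$ satisfies $|A|\le\frac12\big((2k^2+k+1)q+k\big)$.
\end{claim}
\begin{proof}
For $C\subseteq S$, let $\load(C)$ be the number of elements of $C$ that are $c$-elements or lie in $\bigcup_i(Z_i\cup T_i)$, plus $\sum_{i,t}\max\{0,|C\cap\Gamma_{i,t}|-1\}$. Then $C$ is independent in $M_2^\circ$ if and only if $\load(C)\le2kq$. Call $a\in A$ \emph{active} if $\load(A-a)<\load(A)$. Adding an element raises the load by at most one. This gives the following fact.
\begin{itemize}
\item[$(*)$] An element $e\notin A$ is not dominated in $M_2^\circ$ if $\load(A)<2kq$, or if $e\succ_2a$ for some active $a$.
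\end{itemize}

First, $|A\cap\Gamma_{i,t}|\le1$ for all $i$ and $t$. Indeed, otherwise independence in $M_1$ forces $A$ to contain a $g$-element of $\Gamma_{i,t}$ and some $f\in F_{i,t}$. Then $f$ is active, and $c_{i,2t}$ is preferred to $f$ in both orders. So $c_{i,2t}$ blocks $A$, a contradiction.

Let $m_i$ be the number of elements $c_{i,s}$ in $A$. Put $m=\sum_im_i$ and $w=|A\cap\bigcup_i(Z_i\cup T_i)|$. By the previous paragraph, these $m+w$ elements are exactly the active ones, and $m+w=\load(A)\le2kq$.

An element $c_{i,s}\notin A$ is the unique best element of its class, so it is not dominated in $M_1$. By $(*)$, its absence implies that $\load(A)=2kq$ and that no active element lies below it in $L_i$. Hence the $c$-elements of $A$ in $L_i$ are $c_{i,1},\dots,c_{i,m_i}$, and
\begin{equation}\label{eq:prefix}
A\cap Z_i\ne\emptyset\ \Rightarrow\ m_i\ge u,\qquad\qquad A\cap T_i\ne\emptyset\ \Rightarrow\ m_i=2p.
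\end{equation}

Next we show that a gadget $(i,t)$ with $2t-1>m_i$ contains at most one element of $A$. Suppose that it contains two. Neither is a $c$-element and at most one is in $\Gamma_{i,t}$, so they are $h_{i,t}$ and an element of $F_{i,t}$. Since $m_i<2p$, there are $2kq$ active elements and $A\cap T_i=\emptyset$. At most $2p+q=2kq-d$ active elements lie in $L_i$. So some chain $L_\ell$ with $\ell\ne i$ contains an active element $a$. Now $g^\ell_{i,t}\succ_1h_{i,t}$ and $g^\ell_{i,t}\succ_2a$. By $(*)$, the element $g^\ell_{i,t}$ blocks $A$, a contradiction.

Every gadget contains at most two elements of $A$, and at most $(m_i+1)/2$ indices $t$ satisfy $2t-1\le m_i$. Therefore
\begin{equation}\label{eq:count}
|A|\le kp+\frac{m+k}{2}+w\le kp+\frac{2kq+w+k}{2}.
\end{equation}

Finally, we show that $w\le q+d$, using \eqref{eq:prefix}. If $A$ meets some $T_i$, then $w\le2kq-2p=q+d$. If $A$ meets two of the sets $Z_i$, then $k\ge2$ and
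\[
w\le2kq-2u=(4-2k)q+2d\le2d\le q+d.
\]
In the remaining case, $w\le q$. Substituting in \eqref{eq:count} gives
\[
2|A|\le k(2k-1)q-kd+2kq+q+d+k\le(2k^2+k+1)q+k.\qedhere
\]
\end{proof}

Both ranks are at most $k(2k+1)q$. By Claims~\ref{cl:large} and~\ref{cl:small},
\[
\frac{\opt(I^\omega)}{\opt(I^\circ)}\ge\frac{2k(2k+1-1/D)}{2k^2+k+1+k/q},
\]
and the right-hand side tends to $\rho_k$. Claim~\ref{cl:hidden} and Section~\ref{sec:plant} complete the proof.
\end{proof}

\subsection{Other classes of partial orders}\label{sec:class}

Let $\cC_1$ and $\cC_2$ be nontrivial closed classes, and write $\alpha=\alpha(\cC_1,\cC_2)$. Both classes contain all weak orders with two levels. Theorem~\ref{thm:class} follows from three shorter constructions.

\begin{proposition}\label{prop:chains}
If $\cC_2$ contains the disjoint union of $k$ two-element chains, then $\alpha\ge\frac{2k+1}{k+1}$.
\end{proposition}
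\begin{proof}
Let the chains be $a_i\succ b_i$ for $i\in[k]$. We describe $\succ_2$ as a blow-up of this order. For $s\in[q]$, take a bundle $Z_s$ of copies of $a_1$, and a bundle $F_{i,s}$ of copies of $b_i$ for each $i\in[k]$. For $t\in[kq-d]$, take a copy $h_t$ of $b_1$, and a copy $c_{i,t}$ of $a_i$ for each $i\in[k]$. The matroid $M_1$ allows one element from each bundle and one from each set $\{h_t,c_{1,t},\dots,c_{k,t}\}$. In $\succ_1$, the $c$-elements form the upper level and all other elements form the lower level.

In the second matroid, the $h$-elements are coloops. On the other elements it is transversal, with one slot for each of the $(k+1)q$ bundles. In $M_2^\circ$, all these elements are adjacent to all slots. In $M_2^\omega$, a planted element keeps only its own slot, and $c_{i,t}$ loses the slots of $F_{i,1},\dots,F_{i,q}$.

Condition (H1) is clear. For (H2), we check Hall's condition as in Claim~\ref{cl:hidden}, ignoring the coloops. A set that misses a slot consists of planted elements and of elements $c_{i,t}$ for a single $i$. If it contains a $c$-element and at most $d$ planted elements, then it has at most $kq$ elements and at least $kq$ neighbours. A set of planted elements alone is independent.

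The planted elements and the $h$-elements form a kernel of $I^\omega$ of size $(2k+1)q-d$. Indeed, $c_{i,t}$ is spanned in $M_2^\omega$ by planted elements that are not copies of $b_i$.

Now let $A$ be a kernel of $I^\circ$. If $A$ meets no bundle $F_{i,s}$, then $|A|\le(k+1)q$ by independence in $M_1$. If $A$ meets some $F_{i,s}$, then it contains no $h_t$, since otherwise $c_{i,t}$ would block it. In that case $|A|\le(k+1)q$ by independence in $M_2^\circ$. The ratio tends to $(2k+1)/(k+1)$.
\end{proof}

\begin{proposition}\label{prop:width}
If $\cC_2$ contains an order of upper width $k\ge2$, then $\alpha\ge\frac{2k}{k+1}$.
\end{proposition}
\begin{proof}
In this order, choose $b_1,\dots,b_k$ with pairwise incomparable up-sets. For $i\ne j$, choose $a_{ij}\in U(b_i)\setminus U(b_j)$. Again $\succ_2$ will be a blow-up. For each $j\in[k]$, take $q$ bundles of copies of $b_j$, with union $F_j$. For $j\in[k]$ and $t\in[q-d]$, take a copy $h_{j,t}$ of $b_1$, and a set $C_{j,t}$ consisting of one copy $c_{i,j,t}$ of $a_{ij}$ for each $i\ne j$. The matroid $M_1$ allows one element from each bundle and one from each set $C_{j,t}+h_{j,t}$. In $\succ_1$, the $c$-elements form the upper level and all other elements form the lower level.

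A set is independent in $M_2^\circ$ if it has at most one element in each $C_{j,t}$ and at most $kq$ elements other than $h$-elements. The matroid $M_2^\omega$ has one more constraint for each $j$: at most $q$ elements may be chosen from the union of $\bigcup_tC_{j,t}$ with the planted elements of $F_j$. The constraints are on a laminar family, so they define a matroid. Conditions (H1) and (H2) are immediate.

The planted elements and the $h$-elements form a kernel of $I^\omega$ of size $2kq-kd$. Indeed, $c_{i,j,t}$ is spanned in $M_2^\omega$ by the planted elements of $F_j$, and $a_{ij}\not\succ b_j$.

Let $A$ be a kernel of $I^\circ$. If $A$ meets no $F_i$, then $|A|\le kq$. Suppose that $A$ contains some $f\in F_i$. Then $A$ meets $C_{j,t}$ for all $j\ne i$ and all $t$. Otherwise $c_{i,j,t}$ would block $A$: it is not dominated in $M_1$, it can replace $f$ in $M_2^\circ$, and $c_{i,j,t}\succ_2f$. So $A$ has at most $q$ of the $h$-elements, and $|A|\le(k+1)q$. The ratio tends to $2k/(k+1)$.
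\end{proof}

\begin{proposition}\label{prop:both}
If both $\cC_1$ and $\cC_2$ contain $2+2$, then $\alpha=2$.
\end{proposition}
\begin{proof}
Write $2+2$ as $a_1\succ b_1$ and $a_2\succ b_2$. All indices in this proof range over $\{1,2\}$. For each $i$ and $j$, take $q$ bundles, with union $F^i_j$, whose elements are copies of $b_j$ in both orders. Put $F^i=F^i_1\cup F^i_2$. For each $i,j_1,j_2$, take a set $G^i_{j_1j_2}$ of $q-d$ elements that are copies of $a_{j_1}$ in $\succ_1$ and copies of $a_{j_2}$ in $\succ_2$. Let $G$ be the union of these eight sets. Let $H^i_j$ be the union of the two sets $G^i_{j_1j_2}$ with $j_i=j$.

The matroid $M_i^\circ$ allows at most one element from each bundle in $F^{3-i}$, at most $q-d$ elements from each of $H^i_1$ and $H^i_2$, and at most $2q$ elements from $G\cup F^i$. The matroid $M_i^\omega$ has one more constraint for each $j$: at most $q$ elements may be chosen from the union of $H^i_j$ with the planted elements of $F^i_{3-j}$. These are laminar matroids satisfying (H1) and (H2).

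The $4q$ planted elements form a kernel of $I^\omega$. Indeed, each element of $H^i_j$ is spanned in $M_i^\omega$ by the planted elements of $F^i_{3-j}$, and $a_j\not\succ b_{3-j}$.

Let $A$ be a kernel of $I^\circ$. If $A$ misses $F^1$ or $F^2$, then $|A|\le2q$. Otherwise, choose $f_1\in A\cap F^1_{j_1}$ and $f_2\in A\cap F^2_{j_2}$. Suppose that $|A\cap H^i_{j_i}|<q-d$ for some $i$. Then there is an element $e\in G^i_{j_1j_2}\setminus A$. This element can replace $f_1$ in $M_1^\circ$ and $f_2$ in $M_2^\circ$, and we have $e\succ_1f_1$ and $e\succ_2f_2$. So $e$ blocks $A$, a contradiction. Hence $|A\cap G|\ge2(q-d)$, and
\[
|A|=|A\cap(G\cup F^1)|+|A\cap(G\cup F^2)|-|A\cap G|\le2q+2d.
\]
The ratio tends to $2$, which matches the trivial upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The two sides play symmetric roles. The upper bounds follow from Theorem~\ref{thm:main} and the trivial $2$-approximation. A closed class with a member that is not an interval order contains $2+2$.

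The lower bound in (a) is Proposition~\ref{prop:chains} with $k=1$. The lower bounds in (b) follow from Proposition~\ref{prop:chains} for two chains and from Proposition~\ref{prop:width}. In (c), either both classes contain $2+2$, or one class has unbounded upper width. Proposition~\ref{prop:both} covers the first case, and Proposition~\ref{prop:width} covers the second.
\end{proof}

\begin{remark}
Two other natural extensions of interval orders fall under case (c). The first is the class of orders with no induced $2+2+2$. It contains the orders on $\{a_1,\dots,a_n,b_1,\dots,b_n\}$ given by $a_i\succ b_j$ for $i\ne j$, and their upper width is unbounded. The second is the class of orders whose \emph{down}-sets can be covered by two chains under inclusion. Take chains $a_1\succ\dots\succ a_n$ and $a'_1\succ\dots\succ a'_n$, and add minimal elements $b_1,\dots,b_n$ with $U(b_t)=\{a_1,\dots,a_t,a'_1,\dots,a'_{n+1-t}\}$. This order belongs to the class, but the up-sets of the $b_t$ are pairwise incomparable. Thus the use of up-sets in Theorem~\ref{thm:main} is essential.
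\end{remark}

\end{document}
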